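# Weighted Least Squares for the Two Dimensional Sinusoidal Model: Asymptotic Normality up to the Exact Threshold for Symmetric Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a two dimensional (2-D) sinusoidal model with a known number $p$ of components and bounded amplitudes, observed on an $M\times N$ grid. The errors are i.i.d. variables of arbitrary law plus independent symmetric outliers of arbitrary sizes at unknown sites. No moment is assumed. We prove that weighted least squares estimators with data-dependent weights are strongly consistent and asymptotically normal under an identifiability condition on the usable sites. The condition is necessary for every estimator that must withstand $o(MN)$ further outliers. For almost all frequencies it says that the usable sites do not concentrate on a coset of a proper sublattice of $\mathbb Z^2$. Any fraction of outliers below $1/2$ is then tolerated, wherever they lie. For all frequencies the same holds below $1/(4p+1)$. Both constants are sharp, the second when the location of the error law is unknown. For i.i.d. errors with finite variance, a one-step refinement is asymptotically at least as efficient as every continuous positive weight function. For adversarial outliers, almost all frequencies and sufficiently small noise, the threshold for consistent frequency estimation is $1/4$.

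**Key Words and Phrases:** Two dimensional sinusoidal model; weighted least squares; outliers; aliasing; breakdown point; asymptotic normality.

**AMS Subject Classifications:** 62F12, 62F35, 62M40.

## 1 Introduction

The model studied here is

$$y(t)=f(t;\theta^0)+X(t),\qquad f(t;\theta)=\sum_{k=1}^p\{A_k\cos(\omega_k\cdot t)+B_k\sin(\omega_k\cdot t)\},\tag{1}$$

for $t=(m,n)\in\Lambda=\{1,\dots,M\}\times\{1,\dots,N\}$. The frequencies are $\omega_k=(\mu_k,\lambda_k)$, and $\theta=(A_k,B_k,\mu_k,\lambda_k)_{k\le p}$. We write $T=MN$ and $x_t=(m/M,n/N)$. All limits are taken as $\nu=\min\{M,N\}\to\infty$.

Kundu and Grover [12] proposed the weighted least squares estimators (WLSEs) that minimize $\sum_t w(x_t)\{y(t)-f(t;\theta)\}^2$, for a positive continuous $w$ fixed in advance. For i.i.d. errors with mean zero and finite variance, they proved strong consistency and asymptotic normality. The best result we know for least absolute deviations in model (1) is due to Roy, Mitra and Archak [19]. It needs i.i.d. errors with a smooth density, median zero and finite variance. Naik and Kundu [16] treat i.i.d. integrable errors in one dimension. Outliers at random sites have been studied as a recovery problem in [1, 5, 22], and high breakdown algorithms were proposed in [20].

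The limit theorems of [12, 16, 19] assume identically distributed errors, so they do not cover outliers placed on an arbitrary set. Moreover, the weights of [12] help only if one knows where the outliers are, and their data-dependent choice is left open there. The location of the outliers matters. The signals $f(t;\theta)$ and $(-1)^{m+n}f(t;\theta)$ have different frequencies in general, but they agree on half of the grid.

Our aim is to determine exactly which sets of outliers can be tolerated. In (a)–(c) the errors are i.i.d. variables of any law plus independent symmetric outliers.

(a) WLSEs with data-dependent weights are strongly consistent and asymptotically normal, at the rates of [12], as soon as a positive proportion of the usable sites separates the true signal from each fixed competitor (Theorems 1 and 2). Up to $o(T)$ sites this condition is necessary (Theorem 3).

(b) We make the condition explicit. It gives the sharp outlier fractions $1/2$ for almost all frequencies and $1/(4p+1)$ for all frequencies (Theorem 4).

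(c) We choose the weight function from the data. Under the assumptions of [12], the resulting asymptotic covariance is at most theirs, simultaneously for all $w$ (Theorem 5).

(d) For adversarial outliers, almost all frequencies and small noise, the threshold is $1/4$ (Theorem 6).

Several ideas are borrowed. Criteria based on pairwise differences go back to Jaeckel [10]; see also [9]. Convex losses are known to withstand oblivious outliers in linear regression [3, 21]. The dependence of breakdown points on the zero sets of a fixed design appears in [14, 15]. Aliasing caused by sampling on a sublattice is familiar [4]. The refinement in (c) is a generalized method of moments step [7, 17]; adaptive weights for linear regression were studied in [6]. The main new ingredient is Lemma 1, which passes from fixed competitors to competitors whose frequencies move with $(M,N)$. It is an approximate version, in density form, of the Skolem–Mahler–Lech theorem [11].

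Section 2 defines the estimators and Section 3 gives their large sample properties. Sections 4, 5 and 6 contain (b), (c) and (d), and Section 7 concludes. The proofs are in the appendices.

## 2 Weighted Least Squares Estimators with Data-Dependent Weights

The parameter space $\Theta$ is given by $A_k^2+B_k^2\le K^2$ and $\omega_k\in(\mathbb R/2\pi\mathbb Z)^2$, where $K$ is known. Let $D$ be the diagonal matrix with $p$ blocks $T^{1/2}\mathrm{diag}(1,1,M,N)$, and put

$$\|\theta-\theta^0\|=T^{-1/2}|D(\theta-\theta^0)|,\qquad \dot f_t(\theta)=T^{1/2}D^{-1}\nabla_\theta f(t;\theta).$$

The signal is unchanged if components are permuted or $(B_k,\omega_k)$ is replaced by $(-B_k,-\omega_k)$. We always use the representation closest to $\theta^0$. When the argument is omitted, $\dot f_t$ is evaluated at $\theta^0$.

Let $r_t(\theta)=y(t)-f(t;\theta)$, $r_{st}=r_t-r_s$ and $\rho(u)=(1+u^2)^{1/2}$. Our estimator $\widetilde\theta$ is a measurable minimizer over $\Theta$ of

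$$Q(\theta)=\frac1{T^2}\sum_{s,t\in\Lambda}\rho(r_{st}(\theta)).\tag{2}$$

Since $2\rho(u)=\min_{w>0}\{w(1+u^2)+1/w\}$, the estimator $\widetilde\theta$ minimizes

$$\sum_{s,t}w_{st}\,r_{st}(\theta)^2,\qquad\text{where } w_{st}=1/\rho(r_{st}(\widetilde\theta)).$$

It is thus a WLSE that finds its own weights. The fixed weights $w_{st}=w(x_s)w(x_t)$ would give the criterion of [12] with a free intercept.

We need some further notation. For a continuous function $w$ on $[0,1]^2$ and a smooth odd function $\psi$, put $w_t=w(x_t)$, $d_{st}=\dot f_t-\dot f_s$, and

$$\widehat\varphi_t(\theta)=\frac1T\sum_s w_sw_t\,d_{st}(\theta)\psi(r_{st}(\theta)),\qquad U(\theta)=\frac1{2T}\sum_t\widehat\varphi_t(\theta),$$

$$\widehat H(\theta)=\frac1{2T^2}\sum_{s,t}w_sw_t\,d_{st}(\theta)d_{st}(\theta)^\top\psi'(r_{st}(\theta)),\qquad \widehat V(\theta)=\frac1T\sum_t\widehat\varphi_t(\theta)\widehat\varphi_t(\theta)^\top.\tag{3}$$

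Their population versions are $H=E\widehat H(\theta^0)$ and $V=T^{-1}\sum_tE\varphi_t(X(t))\varphi_t(X(t))^\top$, where

$$\varphi_t(u)=\frac1T\sum_s w_sw_t\,d_{st}(\theta^0)\,E\psi(u-X(s)).$$

## 3 Large Sample Properties of the WLSEs

**Assumption 1:** $0<(A_k^0)^2+(B_k^0)^2<K^2$ for every $k$, and the $2p$ points $\pm\omega_k^0$ are distinct.

**Assumption 2:** $X(t)=\xi(t)+Z(t)$, where all the $\xi(t)$ and $Z(t)$ are independent. The $\xi(t)$ have a common law $F$. Each $Z(t)$ is symmetric about zero, with a law that may depend on $t$, $M$ and $N$. There are a constant $b$ and sets $S=S_{MN}\subset\Lambda$ such that $P(|Z(t)|\le b)\ge1/b$ for all $t\in S$.

**Assumption 3:** For every $\theta\in\Theta$ and $c\in\mathbb R$ such that $h=f(\cdot;\theta)-f(\cdot;\theta^0)-c$ is not identically zero on $\mathbb Z^2$,

$$\liminf T^{-1}\#\{t\in S:h(t)\ne0\}>0.$$

We call $S$ the set of *usable* sites. The estimator does not know $F$, $S$ or $b$. Outside $S$ nothing is required except symmetry and independence.

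The model of [12] is the case $Z=0$, $S=\Lambda$, in which Assumption 3 holds by Theorem 4 below. One may also take $Z(t)=\pm a(t)$ with random signs and arbitrary numbers $a(t)$. The results therefore apply conditionally on outlier positions and sizes with any dependence structure, provided these are independent of the signs and of $\xi$.

**Theorem 1:** Under Assumptions 1, 2 and 3, $\|\widetilde\theta-\theta^0\|=O(\sqrt{\log T/T})$ almost surely. In particular, $\widetilde\theta$ is strongly consistent.

**Proof:** See Appendix A. ∎

The outlier pattern need not stabilize, so the covariance matrices need not converge. For bounded deterministic matrices $\Xi=\Xi_{MN}$, we call a random vector *asymptotically* $N(0,\Xi)$ if the bounded Lipschitz distance between its law and $N(0,\Xi)$ tends to zero.

**Theorem 2:** Let Assumptions 1, 2 and 3 hold, and take $(w,\psi)=(1,\rho')$ in (3). Then $\Xi=H^{-1}VH^{-1}$ is well defined and bounded for large $\nu$, and $D(\widetilde\theta-\theta^0)$ is asymptotically $N(0,\Xi)$. The matrix $\widehat\Xi=\widehat H^{-1}\widehat V\widehat H^{-1}$, evaluated at $\widetilde\theta$, satisfies $\widehat\Xi-\Xi\to0$ almost surely. If $F$ is not a point mass, then

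$$\widehat\Xi^{-1/2}D(\widetilde\theta-\theta^0)\xrightarrow{d}N_{4p}(0,I).$$

**Proof:** See Appendix A. ∎

Thus confidence regions can be formed without locating the outliers. The next result shows that Assumption 3 is necessary for any method that must survive the loss of $o(T)$ more sites.

**Theorem 3:** Suppose that Assumption 1 holds and that the sets $S$ violate Assumption 3. Then there exist

- $\theta'\in\Theta$ with $f(\cdot;\theta')\ne f(\cdot;\theta^0)$,
- sets $S'\subset S$ with $|S\setminus S'|=o(T)$, and
- two Gaussian error arrays satisfying Assumption 2 with $S'$,

with the following property. Along a sequence with $\nu\to\infty$, the total variation distance between the data generated by $\theta^0$ with the first array and by $\theta'$ with the second tends to zero. Hence no estimator is consistent in both cases.

**Proof:** See Appendix A. ∎

## 4 Number and Location of the Outliers

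Call a frequency *rational* if it lies in $2\pi\mathbb Q^2$. Call $\theta^0$ *generic* if no two of the $2p$ points $\pm\omega_k^0$ have a rational difference. This excludes only a null set of frequencies.

**Theorem 4:** Let Assumption 1 hold.

(a) If $\theta^0$ is generic, Assumption 3 is equivalent to the following condition. For every prime $q$ and all integers $a_1,a_2,j$ with $(a_1,a_2)\not\equiv(0,0)\pmod q$,

$$\liminf T^{-1}\#\{(m,n)\in S:\ a_1m+a_2n\not\equiv j \pmod q\}>0.\tag{4}$$

In particular, it holds if $\limsup|\Lambda\setminus S|/T<1/2$, and it fails for $S=\{m+n\text{ even}\}$.

(b) For every $\theta^0$, Assumption 3 holds if $\limsup|\Lambda\setminus S|/T<1/(4p+1)$. For some $\theta^0$ and $S$ it fails with $|\Lambda\setminus S|/T\to1/(4p+1)$.

(c) For every $\theta^0$, Assumption 3 holds if $S$ contains all $t$ with $x_t$ in a fixed nonempty open subset of $(0,1)^2$.

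**Proof:** See Appendix A. ∎

By (a), for generic $\theta^0$ the outliers may occupy any fraction below one, unless the remaining sites are trapped in a coset of a proper sublattice. The threshold $1/2$ does not depend on $p$.

Both counterexamples can be realized with all frequencies in $(0,\pi)^2$, the range used in [12]. In (a) the competitor has frequencies $(\pi-\mu_k^0,\pi-\lambda_k^0)$, and errors of mean zero suffice. The counterexample in (b) uses the fact that the location of $F$ is unknown.

## 5 Choice of the Weight Function

Put $\psi^{\ell}(u)=ue^{-u^2/\ell^2}$. Fix a list $(w_j,\psi_j)_{j\ge1}$ that starts with $(1,\rho')$ and then runs through all pairs $(w,\psi^\ell)$, where $w$ is a polynomial with rational coefficients and $\ell$ is a positive integer. Let $L=\lfloor\log\nu\rfloor$. Keep those $j\le L$ for which $|w_j|,|\psi_j|,|\psi_j'|,|\psi_j''|\le L$.

Stack the corresponding $\widehat\varphi_t$, $\varphi_t$, $U$, $\widehat H$ and $H$ vertically, and form $\widehat V$ and $V$ from the stacked vectors. Define

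$$\Omega=(V+I/L)^{-1},\qquad \Pi=(H^\top\Omega H)^{-1}H^\top\Omega,$$

and define $\widehat\Pi$ in the same way from $\widehat H(\widetilde\theta)$ and $\widehat V(\widetilde\theta)$. The refined estimator is the weighted least squares update

$$\widehat\theta=\widetilde\theta+T^{1/2}D^{-1}\widehat\Pi\,U(\widetilde\theta).\tag{5}$$

If $\widehat\Pi$ is undefined we put $\widehat\theta=\widetilde\theta$. Matrix inequalities below refer to the positive semidefinite order.

**Theorem 5:** Let Assumptions 1, 2 and 3 hold, and put $\Xi^*=\Pi V\Pi^\top$.

(a) $\|\widehat\theta-\theta^0\|\to0$ almost surely, $D(\widehat\theta-\theta^0)$ is asymptotically $N(0,\Xi^*)$, and $\Xi^*\le\Xi+o(1)I$. Moreover, $\widehat\Pi\widehat V(\widetilde\theta)\widehat\Pi^\top-\Xi^*\to0$ almost surely.

(b) Suppose also that the variables $X(t)^2$, $t\in S$, are uniformly integrable over $t,M,N$. Suppose that either $S=\Lambda$, or the other errors are diffuse in the sense that

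$$\max_{t\notin S}\sup_uP(|Z(t)-u|\le1)\to0.$$

Then, for every continuous $w>0$ on $[0,1]^2$,

$$\Xi^*\le H_w^{-1}V_wH_w^{-1}+o(1)I,\tag{6}$$

where

$$H_w=\frac1T\sum_{t\in S}w_tg_tg_t^\top,\qquad V_w=\frac1T\sum_{t\in S}w_t^2\,\mathrm{Var}(X(t))\,g_tg_t^\top,\qquad g_t=\dot f_t-\frac{\sum_{s\in S}w_s\dot f_s}{\sum_{s\in S}w_s}.$$

**Proof:** See Appendix B. ∎

The matrix $H_w^{-1}V_wH_w^{-1}$ is the sandwich covariance of the WLSE with weight $w$ and an intercept, computed by someone who knows $S$ and discards the other sites. Three cases are worth noting.

1. For i.i.d. errors of variance $\sigma^2$ and $S=\Lambda$, it converges to the block diagonal matrix with blocks $2\sigma^2\Gamma_k^{-1}\Sigma_k\Gamma_k^{-1}$ of [12, Theorems 2, 4 and 6]. So nothing is lost in their model, whatever their weight function.

2. For Gaussian $F$, $Z=0$ on $S$ and $w=1$, it is the Cramér–Rao bound of the clean observations, with their mean unknown.

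3. Let $p=1$, and let the errors be centred Gaussian with variance $100$ on the central square of side $1/2$ and variance $1$ elsewhere. Measure the limiting variance of the standardized estimator of $\mu$ in units of $2/\{(A^0)^2+(B^0)^2\}$. Direct integration gives about $55.3$ for the weight W1 of [12]. Letting $w$ approach the inverse variance in (6) bounds that of $\widehat\theta$ by the Cramér–Rao value, about $12.8$.

## 6 Outliers with Arbitrary Values

Now let $y(t)=f(t;\theta^0)+\sigma\xi(t)$, with $\xi(t)$ i.i.d. of any law. After seeing the data, an adversary replaces at most $\varepsilon T$ of the values. The amplitudes can no longer be estimated consistently in general: with Gaussian noise, a small fixed change of amplitude can be imitated at fewer than $\varepsilon T$ sites. The frequencies can still be recovered.

Let $\theta^\dagger$ minimize over $\Theta$ the sum of the $\lceil3T/4\rceil$ smallest squared residuals. This is Rousseeuw's least trimmed squares estimator [18], a WLSE with data-dependent weights zero and one.

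**Theorem 6:** Let $\theta^0$ be generic and satisfy Assumption 1.

(a) Let $\varepsilon<1/4$ and $\delta>0$. There is $\sigma_0>0$, depending on $\theta^0$, $K$, $\varepsilon$, $\delta$ and the law of $\xi$, such that $\limsup\|\theta^\dagger-\theta^0\|\le\delta$ almost surely whenever $0\le\sigma\le\sigma_0$. In particular, the estimators of $\mu_k^0$ and $\lambda_k^0$ have errors $O(1/M)$ and $O(1/N)$.

(b) If $\varepsilon>1/4$, then for every $\sigma\ge0$ no estimator of the frequencies is consistent, against all adversaries, for both $f(t;\theta^0)$ and $(-1)^{m+n}f(t;\theta^0)$.

**Proof:** See Appendix B. ∎

## 7 Conclusions

Consistency and asymptotic normality of weighted least squares in the 2-D sinusoidal model can be obtained without moments, without identically distributed errors, and without knowing where the outliers lie. For symmetric outliers that leave a positive proportion of usable sites, the only obstruction is that another signal may agree with the true one, up to a constant, on nearly all of those sites.

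The results are asymptotic, and no simulations are reported. We assume that $p$ and $K$ are known, and the estimators require a global non-convex minimization. We have not determined the adversarial threshold when the noise is large.

## Appendix A

We say that a property holds at *nearly all* sites of $S$ if it fails at only $o(T)$ of them. The letters $\kappa$ and $C$ denote positive constants that may change from line to line. Lemmas 1 and 2 and Theorem 4 are deterministic, and they hold along any sequence of pairs $(M,N)$ with $\nu\to\infty$.

**Lemma 1:** Let $h(t)=\sum_{j=1}^ra_j(x_t)e^{i\omega_j\cdot t}$, where $r$ is fixed. The frequencies $\omega_j$ and the complex affine functions $a_j$ may depend on $(M,N)$, and the coefficients of the $a_j$ are bounded. Suppose that $T^{-1}\sum_{t\in S}|h(t)|^2\to0$. Then, along a subsequence, $a_j\to\bar a_j$, $\omega_j\to\bar\omega_j$, and $\{1,\dots,r\}$ splits into classes with the following properties.

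(i) If $j$ and $j'$ are in the same class, then $\bar\omega_j-\bar\omega_{j'}$ is rational and

$$\mathrm{diag}(M,N)\{(\omega_j-\bar\omega_j)-(\omega_{j'}-\bar\omega_{j'})\}\to0.$$

(ii) At nearly all $t\in S$, we have $\sum_{j\in\mathcal C}\bar a_j(x)e^{i\bar\omega_j\cdot t}=0$ for every class $\mathcal C$ and every $x$.

**Proof:** For $k\in\mathbb Z^r$, let $\gamma(k)$ be $\mathrm{diag}(M,N)$ times the representative of $\sum_jk_j\omega_j$ in $(-\pi,\pi]^2$. By a diagonal argument we may assume that the $a_j$ and $\omega_j$ converge, and that each $\gamma(k)$ either converges or tends to infinity in norm.

The $k$ for which $\gamma(k)$ converges form a subgroup $P$ of $\mathbb Z^r$, on which the limit is additive. Since $\mathbb R^2$ is divisible, this homomorphism extends to $\mathbb Z^r$. So there are $\eta_j\in\mathbb R^2$ with $\lim\gamma(k)=\sum_jk_j\eta_j$ for $k\in P$. Let

$$G=\{z\in\mathbb C^r:\ |z_j|=1\text{ for all }j,\ z^k=1\text{ for all }k\in P\}.$$

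By duality, the character $z^k$ is trivial on $G$ exactly when $k\in P$.

Let $t$ be uniform on $\Lambda$, and put $\zeta(t)=(e^{i\omega_j\cdot t})_j$. Let $x$ be uniform on $[0,1]^2$, and let $z$ be independent of $x$ with Haar distribution on $G$. Then

$$(x_t,\zeta(t))\xrightarrow{d}(x,\zeta),\qquad\text{where }\zeta=(e^{i\eta_j\cdot x}z_j)_j.\tag{7}$$

Indeed, for $\tau\in\mathbb R^2$ the mean of $e^{i\tau\cdot x_t}\zeta(t)^k$ is a product of two normalized geometric sums. It tends to $\int e^{i(\tau+\sum k_j\eta_j)\cdot x}dx$ if $k\in P$, and to zero otherwise.

The identity component $G^\circ$ is a torus of finite index in $G$. Put $j$ and $j'$ in the same class if $\eta_j=\eta_{j'}$ and the characters $z_j,z_{j'}$ agree on $G^\circ$. In that case $(z_j/z_{j'})^q$ is trivial on $G$ for some $q\ge1$. Hence $k=q(e_j-e_{j'})\in P$, where the $e_j$ are the unit vectors, and $\gamma(k)\to0$. This proves (i).

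Define

$$\bar h=\sum_j\bar a_j(x)\zeta_j,\qquad \Phi(\zeta)=\sum_{\mathcal C}\ \sup_{x'\in[0,1]^2}\Big|\sum_{j\in\mathcal C}\bar a_j(x')\zeta_j\Big|.$$

On each of the finitely many sets $[0,1]^2\times z^\circ G^\circ$, the function $\bar h$ is real analytic in $(x,z)$. So its zero set there is null unless it vanishes identically. Suppose it vanishes identically. Distinct characters of $G^\circ$ are linearly independent, and distinct exponentials $e^{i\eta\cdot x}$ are linearly independent over polynomials. Hence $\sum_{j\in\mathcal C}\bar a_j(\cdot)z_j^\circ=0$ for every class, and $\Phi=0$ on that set. We conclude that

$$P(\bar h=0,\ \Phi(\zeta)>0)=0.$$

Fix $\delta,\tau>0$. By hypothesis, $|h(t)|\le\tau$ at nearly all $t\in S$. By (7) and the portmanteau theorem,

$$\limsup T^{-1}\#\{t\in S:\Phi(\zeta(t))\ge\delta\}\le P(|\bar h|\le2\tau,\ \Phi(\zeta)\ge\delta).$$

The right side tends to zero as $\tau\downarrow0$. So $\Phi(\zeta(t))<\delta$ at nearly all $t\in S$.

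Finally, $\Phi$ is unchanged when the coordinates of one class are multiplied by a common unimodular factor. By (i), $\Phi(\zeta(t))$ therefore differs by $o(1)$, uniformly on $\Lambda$, from $\Phi((e^{i\bar\omega_j\cdot t})_j)$. The latter function is periodic in both coordinates of $t$, so it takes finitely many values. Choosing $\delta$ below half of its least positive value, if there is one, proves (ii). ∎

**Lemma 2:** Let Assumptions 1 and 3 hold. Then $\liminf|S|/T>0$, and:

(a) If $\theta\in\Theta$ and a bounded $c$, both depending on $(M,N)$, satisfy $T^{-1}\sum_{t\in S}\{f(t;\theta)-f(t;\theta^0)-c\}^2\to0$, then $\|\theta-\theta^0\|\to0$.

(b) For large $\nu$, $\min_cT^{-1}\sum_{t\in S}(v^\top\dot f_t-c)^2\ge\kappa$ for all unit vectors $v$.

**Proof:** The first claim is Assumption 3 with $\theta=\theta^0$ and $c=1$. We shall also use the following fact.

(∗) A fixed exponential sum with frequencies in $\{0,\pm\omega_1^0,\dots,\pm\omega_p^0\}$ that vanishes at nearly all sites of $S$, along a subsequence, is identically zero.

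Indeed, the true amplitudes are interior. So small multiples of the real and imaginary parts of such a sum have the form considered in Assumption 3.

(a) Start from any subsequence, and apply Lemma 1 to the $4p+1$ exponential terms of $f(\cdot;\theta)-f(\cdot;\theta^0)-c$. We may assume that $\theta\to\bar\theta$ and $c\to\bar c$. Summing (ii) over the classes and using Assumption 3 gives $f(\cdot;\bar\theta)=f(\cdot;\theta^0)+\bar c$ on $\mathbb Z^2$.

The signal $f(\cdot;\theta^0)$ has $2p$ distinct nonzero frequencies with nonzero coefficients. These use up all $2p$ terms of $f(\cdot;\bar\theta)$. Hence $\bar c=0$ and, after relabelling, $\bar\theta=\theta^0$.

By (∗), every class sum in (ii) is now identically zero. The term of $f(\cdot;\theta^0)$ with frequency $\omega_k^0$ must therefore share its class with the only term that can cancel it, namely the one with frequency $\omega_k\to\omega_k^0$. By (i), $\mathrm{diag}(M,N)(\omega_k-\omega_k^0)\to0$. This proves (a).

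(b) Writing $v=(v_{k1},\dots,v_{k4})_{k\le p}$ and $x_t=(x_1,x_2)$, we have

$$v^\top\dot f_t=\mathrm{Re}\sum_k\big\{v_{k1}-iv_{k2}+(B_k^0+iA_k^0)(v_{k3}x_1+v_{k4}x_2)\big\}e^{i\omega_k^0\cdot t}.$$

If (b) fails, Lemma 1 applies along a sequence with $v\to\bar v$, $|\bar v|=1$, and bounded $c$. By (ii) and (∗), each expression in braces vanishes at $v=\bar v$ for all $x$. This forces $\bar v=0$, a contradiction. ∎

Put $\epsilon_T=\sqrt{\log T/T}$. We use McDiarmid's inequality [13]: if a function of $T$ independent variables changes by at most $a/T$ when one variable changes, then it deviates from its mean by more than $u$ with probability at most $2e^{-2Tu^2/a^2}$. Since $\sum_{M,N}T^{-2}<\infty$, events of probability $O(T^{-2})$ occur almost surely for only finitely many $(M,N)$.

The key consequence of Assumption 2 is that, for $s\ne t$,

$$X(t)-X(s)=\{\xi(t)-\xi(s)\}+\{Z(t)-Z(s)\}\quad\text{is symmetric.}\tag{8}$$

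For $s,t\in S$, this difference also lies in a fixed bounded interval with probability at least $\kappa$.

**Lemma 3:** Let Assumptions 1 and 2 hold, and let $1\le L\le\log T$. Stack at most $L$ pairs $(w,\psi)$ with $\psi$ odd and $|w|,|\psi|,|\psi'|,|\psi''|\le L$. Let $U'$ denote the derivative of $U$ with respect to $e=T^{-1/2}D(\theta-\theta^0)$. Then almost surely, for large $\nu$:

(a) $|U(\theta^0)|\le CL^C\epsilon_T$.

(b) For $|e|\le1$, the matrices $U'(\theta)+H$, $\widehat H(\theta)-H$ and $\widehat V(\theta)-V$ have norms at most $CL^C(\epsilon_T+|e|)$.

Moreover, $E\varphi_t(X(t))=0$ for every $t$, and

$$E\Big|T^{1/2}U(\theta^0)-T^{-1/2}\sum_t\varphi_t(X(t))\Big|^2\le CL^C/T.\tag{9}$$

**Proof:** By (8), $E\psi(X(t)-X(s))=0$. Hence $E\varphi_t(X(t))=0$ and $EU(\theta^0)=0$. The matrix $U'(\theta^0)$ equals $-\widehat H(\theta^0)$ plus an average of deterministic multiples of the $\psi(X(t)-X(s))$, so its mean is $-H$. The matrix $\widehat V(\theta^0)$ is an average over triples of sites. Only triples with a repeated site contribute to $E\widehat V(\theta^0)-V$, which is therefore $O(L^C/T)$.

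Changing one error changes each entry of these quantities by at most $CL^C/T$. McDiarmid's inequality gives (a), and (b) at $e=0$. For $|e|\le1$, the derivatives of $f(t;\theta)$ in $e$ of order at most three are bounded, uniformly in $t,M,N$. So the three matrices are Lipschitz in $e$ with constant $CL^C$, whatever the data. This gives (b).

Finally, $U(\theta^0)=T^{-2}\sum_{\{s,t\}}w_sw_td_{st}\psi(X(t)-X(s))$, summed over unordered pairs. In its Hoeffding decomposition [8], the linear part is $T^{-1}\sum_t\varphi_t(X(t))$. The remainder is a sum of fewer than $T^2$ orthogonal terms, each bounded by $CL^CT^{-2}$. This gives (9). ∎

**Proof of Theorem 1:** We use the identity

$$\frac1{T^2}\sum_{s,t\in S}(a_t-a_s)^2=\frac{2|S|}{T}\min_c\frac1T\sum_{t\in S}(a_t-c)^2.\tag{10}$$

Let $\Delta_t=f(t;\theta)-f(t;\theta^0)$ and $R(\theta)=Q(\theta)-Q(\theta^0)$. Write $Y=X(t)-X(s)$ and $\delta=\Delta_t-\Delta_s$. The $(s,t)$ summand of $R$ is $\rho(Y-\delta)-\rho(Y)$, which is bounded by $|\delta|\le4pK$. By (8), $E\rho'(Y)=0$, so its mean is

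$$\delta^2\int_0^1(1-u)\,E\rho''(Y-u\delta)\,du.$$

Since $\rho''$ is positive and continuous, this is nonnegative, and it is at least $\kappa\delta^2$ when $s,t\in S$. By (10) and Lemma 2, for large $\nu$,

$$ER(\theta)\ge\kappa\min_cT^{-1}\sum_{t\in S}(\Delta_t-c)^2.\tag{11}$$

Changing one error changes $R(\theta)$ by at most $C/T$, and $R$ is Lipschitz in $\theta$ with constant $CT$. Apply McDiarmid's inequality on a net of mesh $T^{-2}$, which has $T^{O(1)}$ points. This shows that $\sup_\Theta|R-ER|\to0$ almost surely. Since $R(\widetilde\theta)\le0$, (11) and Lemma 2(a) give $\|\widetilde\theta-\theta^0\|\to0$ almost surely.

Now take $(w,\psi)=(1,\rho')$, so that Lemma 3 applies with $L=1$. By (10) and Lemma 2(b),

$$H\ge\kappa T^{-2}\sum_{s,t\in S}d_{st}d_{st}^\top\ge\kappa' I.\tag{12}$$

For large $\nu$, $\widetilde\theta$ is an interior point of $\Theta$. The gradient of $Q$ in $e$ is $-2U$, so $U(\widetilde\theta)=0$. Put $\widetilde e=T^{-1/2}D(\widetilde\theta-\theta^0)$. Lemma 3(b) gives

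$$U(\theta^0)=H\widetilde e+O\big((\epsilon_T+|\widetilde e|)\,|\widetilde e|\big).\tag{13}$$

Since $\widetilde e\to0$, (12) and Lemma 3(a) yield $|\widetilde e|=O(\epsilon_T)$ almost surely. ∎

**Proof of Theorem 2:** The matrix $V$ is bounded, so $\Xi$ is bounded by (12). By (9), (13) and Theorem 1,

$$D(\widetilde\theta-\theta^0)=H^{-1}T^{-1/2}\sum_t\varphi_t(X(t))+o_P(1).$$

The summands are independent, centred and uniformly bounded. Lindeberg's theorem gives convergence to a normal law along every subsequence on which $\Xi$ converges, which proves asymptotic normality. Lemma 3(b) gives $\widehat\Xi-\Xi\to0$. Since $H$ is bounded, it remains to prove $V\ge\kappa I$ when $F$ is not a point mass.

Let $|v|=1$ and $a_t=v^\top\dot f_t$. For $s\ne t$ put

$$k_{st}=\mathrm{Cov}\{\rho'(X(t)-X(s)),\ \arctan\xi(t)\}.$$

Let $\xi_1,\xi_2,\xi_3$ be independent with law $F$, independent of $Z$, and put $W=\xi_3+Z(s)-Z(t)$. Then

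$$2k_{st}=E\big[\{\rho'(\xi_1-W)-\rho'(\xi_2-W)\}\{\arctan\xi_1-\arctan\xi_2\}\big].$$

The law of $W$ is unchanged when $s$ and $t$ are exchanged, so $k_{st}=k_{ts}$. The integrand is nonnegative. For $s,t\in S$ it exceeds a positive constant on an event of probability at least $\kappa$: take $\xi_1,\xi_2,W$ bounded and $|\xi_1-\xi_2|$ bounded below. Therefore

$$\mathrm{Cov}\Big\{T^{-1/2}\sum_tv^\top\varphi_t(X(t)),\ T^{-1/2}\sum_ta_t\arctan\xi(t)\Big\}=\frac1{2T^2}\sum_{s\ne t}(a_t-a_s)^2k_{st}\ge\kappa,$$

by (10) and Lemma 2(b). The second sum has bounded variance, so the Cauchy–Schwarz inequality gives $v^\top Vv\ge\kappa$. ∎

**Proof of Theorem 3:** Let $h=f(\cdot;\theta')-f(\cdot;\theta^0)-c$ violate Assumption 3 along some sequence. If the two signals coincide, then $h$ is a nonzero constant and $|S|=o(T)$ along that sequence. In that case we may instead take $c=0$ and any $\theta'$ with a different signal.

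Put $S'=S\cap\{h=0\}$ along the sequence, and $S'=S$ otherwise. Take $F=N(0,1)$ under $\theta^0$ and $F=N(-c,1)$ under $\theta'$. In both cases let $Z=0$ on $S'$ and $Z(t)\sim N(0,T^2)$ elsewhere.

Along the sequence, the two Gaussian laws have the same variances, and their means differ by $h$, which vanishes on $S'$. Their Kullback–Leibler divergence is at most $\sup h^2/(2T)\to0$. Pinsker's inequality completes the proof. ∎

**Proof of Theorem 4:** (a) Suppose that (4) fails for some $q,a_1,a_2,j$. Put

$$f'(t)=\mathrm{Re}\sum_k(A_k^0-iB_k^0)\,e^{i\omega_k^0\cdot t}\,e^{2\pi i(a_1m+a_2n-j)/q}.$$

This signal belongs to the model. It differs from $f(\cdot;\theta^0)$, because by genericity $\omega_1^0+2\pi(a_1,a_2)/q$ is none of the $\pm\omega_k^0$. The two signals agree whenever $a_1m+a_2n\equiv j\pmod q$, so Assumption 3 fails.

Conversely, let (4) hold, so that $S$ has positive lower density. Suppose that a function $h\not\equiv0$ as in Assumption 3 vanishes at nearly all sites of $S$ along a sequence. Apply Lemma 1 to its $4p+1$ terms.

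By (i) and genericity, the $2p$ terms of $f(\cdot;\theta^0)$ and the constant term lie in $2p+1$ different classes. By (ii), a term with a nonzero coefficient cannot be alone in its class. So each term of $f(\cdot;\theta^0)$ is paired with exactly one term of $f(\cdot;\theta)$. The constant term is then alone, and $c=0$.

Since $h\not\equiv0$, some class sum $\beta e^{i\omega\cdot t}-\beta'e^{i\omega'\cdot t}$, with $\beta\ne0$, is not identically zero. It vanishes at nearly all sites of $S$. Hence $\alpha=\omega'-\omega$ is rational and nonzero, and $e^{i\alpha\cdot t}$ is constant at nearly all sites of $S$. Some multiple of $\alpha$ has prime order $q$, and so equals $2\pi(a_1,a_2)/q$. Thus $a_1m+a_2n$ is constant modulo $q$ at nearly all sites of $S$, contradicting (4).

The last sentence of (a) follows because each set $\{a_1m+a_2n\equiv j\}$ has density $1/q\le1/2$.

(b) We use the counting argument behind the discrete uncertainty principle [2]. By the Vandermonde determinant, a nonzero one-dimensional exponential sum with $k$ terms cannot vanish at $k$ consecutive integers.

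Write $h(m,n)=\sum_{l=1}^{r_1}b_l(n)e^{i\mu_lm}$, with distinct $\mu_l$ and nonzero exponential sums $b_l$. Some $b_l$ has $r_2\le(4p+1)/r_1$ terms. Among any $r_2$ consecutive values of $n$, there is one with $b_l(n)\neq0$. For this $n$, $h(\cdot,n)$ does not vanish at $r_1$ consecutive integers. So every $r_1\times r_2$ rectangle contains a site where $h\ne0$. There are therefore at least $T/(4p+1)-o(T)$ such sites in $\Lambda$, which proves the first claim.

For the second claim put $q=4p+1$. The function

$$1+2\sum_{l=1}^{2p}\cos\{2\pi l(m+n)/q\}$$

vanishes unless $q$ divides $m+n$. A small multiple of it has the form $f(\cdot;\theta)-f(\cdot;\theta^0)-c$, where $\theta^0$ carries the frequencies with $l\le p$ and $\theta$ those with $l>p$. Take $S=\{(m,n)\in\Lambda:q\nmid m+n\}$.

(c) Apply the count in (b) inside a fixed rectangle contained in the open set. ∎

## Appendix B

**Proof of Theorem 5:** (a) For every matrix $\Pi'$ with $\Pi'H=I$, the Gauss–Markov inequality gives

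$$\Xi^*\le\Pi\Omega^{-1}\Pi^\top=(H^\top\Omega H)^{-1}\le\Pi'(V+I/L)\Pi'^\top.\tag{14}$$

The inverse exists because the first block of $H$ is invertible by (12). Let $H_j$ and $V_j$ denote the matrices of the $j$th pair alone. Every fixed pair is included for large $\nu$. Choose $\Pi'$ equal to $H_j^{-1}$ on block $j$ and zero elsewhere. Then

$$\Xi^*\le H_j^{-1}V_jH_j^{-1}+H_j^{-2}/L,\tag{15}$$

whenever $H_j$ is invertible. Taking $j=1$ shows that $\Xi^*\le\Xi+o(1)I$. It also shows, through (14), that $(H^\top\Omega H)^{-1}$ is bounded.

Since $\Omega\le LI$, the norm of $\Pi$ is $O(L^C)$. Theorem 1 and Lemma 3 now give, almost surely,

$$\widehat\Pi-\Pi=O(L^C\epsilon_T),\qquad \widehat V(\widetilde\theta)-V=O(L^C\epsilon_T),$$

$$U(\widetilde\theta)=U(\theta^0)-H\widetilde e+O(L^C\epsilon_T^2).$$

The first two bounds prove that the covariance estimate is consistent. Substituting in (5) and using $\Pi H=I$, we obtain

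$$T^{-1/2}D(\widehat\theta-\theta^0)=\Pi U(\theta^0)+O(L^C\epsilon_T^2).$$

This proves strong consistency. By (9), it also shows that

$$D(\widehat\theta-\theta^0)=T^{-1/2}\sum_t\Pi\varphi_t(X(t))+o_P(1).$$

The terms $T^{-1/2}\Pi\varphi_t(X(t))$ are independent, centred, and uniformly $O(L^CT^{-1/2})=o(1)$. Their covariances add up to the bounded matrix $\Xi^*$. Lindeberg's theorem applies along subsequences, as before.

(b) By Lemma 2, $H_w\ge\kappa I$ and $\bar w=T^{-1}\sum_{t\in S}w_t\ge\kappa$ for large $\nu$. Hence $H_w^{-1}V_wH_w^{-1}$ changes little, uniformly in large $\nu$, under a small uniform change of $w$. So we may assume that $w$ is a positive polynomial with rational coefficients. Let $j$ be the index of $(w,\psi^\ell)$.

For fixed $\ell$, the functions $\psi^\ell$ and $(\psi^\ell)'$ are bounded and decay rapidly. If $s\ne t$ and at least one of them lies outside $S$, diffuseness therefore gives

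$$E\psi^\ell(X(t)-X(s))^2\to0,\qquad E|(\psi^\ell)'(X(t)-X(s))|\to0,$$

uniformly in the pair. By conditional Jensen's inequality, such pairs contribute $o(1)$ to $H_j$ and $V_j$.

Now let $s\ne t$ both lie in $S$, and put $Y=X(t)-X(s)$. Uniform integrability gives, uniformly in $s,t,M,N$ as $\ell\to\infty$,

$$E|\psi^\ell(Y)-Y|^2\to0,\qquad E(\psi^\ell)'(Y)\to1.$$

Also $EX(s)=E\xi(s)$ is the same at all sites of $S$. Hence, for $t\in S$, $\varphi_t(X(t))$ is close in $L^2$ to $\bar w\,w_tg_t\{X(t)-EX(t)\}$. Furthermore,

$$\frac1{2T^2}\sum_{s,t\in S}w_sw_td_{st}d_{st}^\top=\bar wH_w.$$

It follows that

$$\lim_{\ell\to\infty}\limsup_{\nu\to\infty}\big(|H_j-\bar wH_w|+|V_j-\bar w^2V_w|\big)=0.$$

Apply (15) with $\ell$ fixed and large, let $\nu\to\infty$, and then let $\ell\to\infty$. This gives (6). ∎

**Proof of Theorem 6:** (a) Put $\gamma=(1/4-\varepsilon)/2$. There is $\eta>0$ such that, for all large $\nu$,

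$$|S|\ge(1/2+\gamma)T\ \text{ and }\ \|\theta-\theta^0\|>\delta\quad\Longrightarrow\quad \frac1T\sum_{t\in S}\{f(t;\theta)-f(t;\theta^0)\}^2\ge\eta.\tag{16}$$

Otherwise there would be a sequence of sets and parameters with $\nu\to\infty$ along which the average tends to zero. These sets satisfy Assumption 3 by Theorem 4(a), so this contradicts Lemma 2(a).

Choose $b$ with $P(|\xi(t)|>b)<\gamma$. Almost surely, for large $\nu$, at least $(3/4+\gamma)T$ sites are unaltered and have $|r_t(\theta^0)|\le\sigma b$. The trimmed criterion at $\theta^0$, and hence at $\theta^\dagger$, is then at most $T\sigma^2b^2$.

The sites retained by $\theta^\dagger$ meet these good sites in a set $S$ of size at least $(1/2+\gamma)T$. On this set,

$$\frac1T\sum_{t\in S}\{f(t;\theta^\dagger)-f(t;\theta^0)\}^2\le\frac2T\sum_{t\in S}\{r_t(\theta^\dagger)^2+r_t(\theta^0)^2\}\le4\sigma^2b^2.$$

By (16), any $\sigma_0$ with $4\sigma_0^2b^2<\eta$ has the required property.

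(b) By genericity, the two signals have different frequencies. Generate both data sets with the same noise. They differ only at sites with $m+n$ odd, and there are at most $T/2$ of these. Split these sites into two nearly equal parts. On the first part, replace the first data set by the second; on the other part, replace the second by the first. The resulting data sets are identical. Each has been changed at no more than $T/4+1$ sites, which is at most $\varepsilon T$ for large $T$. ∎
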